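\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Round Complexity of Explicit Explore-Exploit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elimination algorithms for reinforcement learning alternate between planning exploration policies and deploying them. Their analyses allow about $dH$ deployments, where $H$ is the horizon and $d$ is the rank of an error matrix. We study when this much adaptivity is necessary. If the model misfit matrix has low rank over all policies, we show that a disagreement-based algorithm learns a model which is accurate for every policy in $H$ deployments and polynomially many episodes. In fact no rank, Markov or cardinality assumption is needed. It is enough that, for some polynomial $N$, the outcomes of any $N$ policies can be predicted after $N/8$ adaptively chosen runs of those policies. With $A$ actions and $R$ deployments, our bound under low misfit rank carries a factor $A^{H/R}$, which is optimal up to polynomial factors. The answer changes when the rank is measured only over a class containing the optimal policies, as in the standard definitions. Every polynomial-sample algorithm then needs $\Omega(d/\log d)$ deployments under misfit rank, and $\Omega(dH)$ under Bellman or witness rank. The last bound is tight up to a logarithmic factor.
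\end{abstract}

\section{Introduction}

How many times must an exploring agent stop, update its model and make a new plan? In robotics, medicine or large-scale training, many episodes can be collected in parallel, and the time needed to explore is set by the number of these rounds, or \emph{deployments} \cite{matsushima}. The $E^3$ algorithm \cite{e3} replans whenever a new state becomes known. Henaff \cite{henaff} extended it to large state spaces with DREEM, which repeatedly runs a policy on which the surviving models disagree and eliminates those that predict it badly. DREEM stops after $\tilde O(dH)$ rounds, where $d$ is the rank of the model misfit matrix. The same count arises under low Bellman rank \cite{olive} and witness rank \cite{sun}. In each case the proof discovers one new direction per round.

For tabular and linear MDPs, about $H$ deployments are known to be enough \cite{zhangbatch,huang,qiao}. These algorithms cover the states, or a known feature space, one layer at a time. A general model class offers no such space, since the factorization of its misfit matrix depends on the unknown environment.

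In this work, we show that the answer for general classes depends on which policies the structural assumption refers to. We give a variant of DREEM which needs only $H$ deployments if the assumption holds over all policies, as it does in each example of \cite{henaff}. The analysis applies to arbitrary history-dependent models, and its hypothesis can be stated purely in terms of learnability. We then show that if the rank is low only over a restricted policy class, the linear dependence on $d$ is necessary up to a logarithm, even for algorithms which deploy arbitrary randomized policies. Table~\ref{tab:summary} summarizes the results. All of them concern statistical efficiency. Like DREEM, our algorithm is not computationally efficient.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Assumption & Previous bound & This work & \\
\midrule
Misfit rank $d$ over all policies & $\tilde O(dH)$ \cite{henaff} & $H$ & Corollary~\ref{cor:rank}\\
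Every list of policies is learnable & & $H$ & Theorem~\ref{thm:free}\\
Misfit rank $d$ over a class $\Pi$ & $\tilde O(dH)$ \cite{henaff} & $\Omega(d/\log d)$ & Theorem~\ref{thm:misfitlb}\\
Bellman or witness rank $d$ & $\tilde O(dH)$ \cite{olive,sun} & $\Omega(dH)$ & Theorem~\ref{thm:bellmanlb}\\
\bottomrule
\end{tabular}
\caption{Number of deployments for algorithms using polynomially many episodes.}
\label{tab:summary}
\end{table}

\section{Algorithm}

We consider episodes $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$ with $A\ge2$ actions. The state space is countable, and no bound depends on its size. A \emph{model} $M$ gives the law of $s_0$ and of each later state given the history, so MDPs and POMDPs are special cases. The agent knows a class $\cM$, which may be infinite, and interacts with an unknown model $M^\star$. Policies may be randomized and history-dependent. A \emph{deployment} is a list of policies, fixed in advance, each of which is run for one episode.

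Let $\tau_h=(s_0,a_0,\dots,s_{h-1},a_{h-1})$ be the prefix of $\tau$ with $h$ actions. We identify a policy with its sequence form \cite{stengel}: $\pi(\tau_h)$ is the probability that $\pi$ chooses the actions of $\tau_h$ when shown its states, and $\pi(\tau)=\pi(\tau_H)$. Drawing a policy at random at the start of an episode corresponds to averaging sequence forms. If $M(\tau)$ is the product of the state probabilities along $\tau$, the law of an episode is $P^\pi_M(\tau)=\pi(\tau)M(\tau)$. We compare two such laws in total variation and in Hellinger distance:
\[
\cD(\pi,M,M')=\frac12\sum_\tau\pi(\tau)\,|M(\tau)-M'(\tau)|,\qquad
\hel^2(\pi,M,M')=\frac12\sum_\tau\pi(\tau)\Big(\sqrt{M(\tau)}-\sqrt{M'(\tau)}\Big)^2 .
\]
Both $\cD$ and $\hel^2$ are linear and monotone in $\pi$, and $\hel^2\le\cD\le\sqrt2\,\hel$. We also write $\hel(P,Q)$ for two distributions.

Let $\pi^{(k)}$ follow $\pi$ for $k$ actions and act uniformly afterwards, and let
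\[
\pi^\sharp=\frac1{H+1}\sum_{k=0}^H\pi^{(k)} .
\]
This plays the role of the uniformly sampled last action in \cite{henaff}.

For a set of models $\cV$, a policy $p$ and a level $\lambda>0$, define the \emph{uncovered disagreement}
\[
\Phi_\lambda(p,\cV)=\sup_{\pi}\ \sup_{M,M'\in\cV}\ \frac12\sum_\tau\pi(\tau)\,|M(\tau)-M'(\tau)|\Big(1-\frac{p(\tau)}{\lambda}\Big)_+ .
\]
Without the last factor, this is the maximal disagreement which drives DREEM, measured on whole trajectories. The last factor discards trajectories whose actions $p$ takes with probability at least $\lambda$. It does not depend on any model, so the agent can evaluate $\Phi_\lambda$ without knowing the dynamics.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Inputs} Model class $\cM$, number of deployments $R$, accuracy $\gamma$, failure probability $\delta$.
\STATE $\cM_0\leftarrow\cM$, \quad $K\leftarrow(2A^H)^{1/R}$, \quad $\lambda_t\leftarrow K^tA^{-H}$ for $0\le t\le R$
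\FOR{$t=0,\dots,R-1$}
\STATE $p_t\leftarrow\operatorname{argmin}_p\Phi_{\lambda_t}(p,\cM_t)$
\STATE With one deployment, compute $\widehat P_t$ such that $\hel\big(\widehat P_t,P^{p_t^\sharp}_{M^\star}\big)\le\gamma$ with probability at least $1-\delta/R$
\STATE $\cM_{t+1}\leftarrow\big\{M\in\cM_t:\hel\big(\widehat P_t,P^{p_t^\sharp}_{M}\big)\le\gamma\big\}$
\ENDFOR
\STATE Return any $\tilde M\in\cM_R$, and exploit by planning in $\tilde M$
\end{algorithmic}
\caption{$(\cM,R,\gamma,\delta)$}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} deploys the policy with the least uncovered disagreement, and multiplies the level by $K$ after each deployment. At the first level $\lambda_0=A^{-H}$, the uniform policy covers every trajectory. At the last level $\lambda_R=2$, every policy leaves at least half of all disagreement uncovered. We will show that each deployment removes enough models for the next level to be met with little loss. The surviving models must then nearly agree on every policy.

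If $\cD(\pi,\tilde M,M^\star)\le\epsilon$ for all $\pi$, then for every reward with total in $[0,1]$, an optimal policy of $\tilde M$ is $2\epsilon$-optimal in $M^\star$. We therefore state the upper bounds in terms of $\cD$.

\section{Deployment Complexity Analysis}

\subsection{Algorithm Instantiation}

Proofs are given in Appendix~\ref{app:proofs}. We use the counterparts of the two assumptions of \cite{henaff}.

\medskip
\noindent\textbf{Assumption 1.} $M^\star\in\cM$.

\smallskip
\noindent\textbf{Assumption 2.} The minimization in Algorithm~\ref{alg:main} is solved exactly.
\medskip

Line 5 is a density estimation problem for a single fixed policy, and any estimator may be used for it.

\begin{definition}[Estimation Cost]
$m(\gamma,\delta)$ is the least $m$ with the following property. For every policy $q$, there is an estimator which uses one deployment of at most $m$ episodes of $q^{(0)},\dots,q^{(H)}$ and which, for every $M^\star\in\cM$, returns $\widehat P$ with $\hel(\widehat P,P^q_{M^\star})\le\gamma$ with probability at least $1-\delta$.
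\end{definition}

For a finite class, maximum likelihood on episodes of $q$ gives
\begin{equation}\label{eq:mle}
m(\gamma,\delta)\le\big\lceil\gamma^{-2}\ln(|\cM|/\delta)\big\rceil .
\end{equation}
Indeed, Markov's inequality for the square root of the likelihood ratio shows that a model at distance more than $\gamma$ has likelihood at least that of $M^\star$ with probability at most $(1-\gamma^2)^m$.

\subsection{Structural Complexity Measure}

Suppose that we have fit the data generated by a mixture of policies. Our measure asks how wrong a fitting model can still be on a typical component of the mixture, when a different model may be chosen for each component.

\begin{definition}[Disagreement Modulus]
$\omega(\gamma)$ is the supremum of $\sum_j\nu_j\cD(\pi_j,M_j,M^\star)$ over all finite probability vectors $\nu$, policies $\pi_j$ and models $M_j\in\cM$ such that
\[
\hel(\bar\pi^\sharp,M_j,M^\star)\le\gamma\quad\text{for every }j,\qquad\text{where }\bar\pi=\sum_j\nu_j\pi_j .
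\]
\end{definition}

This is modeled on the disagreement coefficient of active learning \cite{hanneke}, with policies in place of unlabeled points. It depends on $M^\star$, and the algorithm does not need to know it.

For MDPs, the misfit of \cite{henaff} is
\[
\cW(\pi,M,h)=\E\big[\TV\big(P_M(\cdot\mid s_{h-1},a),P_{M^\star}(\cdot\mid s_{h-1},a)\big)\big],
\]
where $s_{h-1}$ is reached by $\pi$ in $M^\star$ and $a$ is uniform. The \emph{misfit rank over $\Pi$} is the maximum over $h$ of the rank of the matrix $(\cW(\pi,M,h))_{\pi\in\Pi,M\in\cM}$.

\begin{proposition}\label{prop:rank}
Let $\cM$ consist of MDPs with a common initial distribution. Suppose that for each $h$ there is a matrix $B_h$ of rank at most $d$ with $\cW(\pi,M,h)\le B_h(\pi,M)\le\kappa\,\cW(\pi,M,h)$ for all policies $\pi$ and all $M\in\cM$. Then $\omega(\gamma)\le\kappa AH\sqrt{8d(H+1)}\,\gamma$.
\end{proposition}

The case $\kappa=1$ is misfit rank $d$ over all policies. It includes tabular and low rank MDPs \cite[Propositions 1 and 2]{henaff}. For a factored MDP, let $B_h$ be the expected sum of the total variation errors of the factors. Then $\kappa$ is the number of factors and $d$ is the total number of parent configurations.

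The modulus is also small under the sequential conditions used to analyze optimistic algorithms. Conditions of the following form are established for weakly revealing POMDPs and related models in \cite{omle,bstable}.

\begin{proposition}\label{prop:eluder}
Let $n=\lceil1/(2\gamma^2)\rceil$. Suppose that every sequence $(\pi_k,M_k)_{k\le n}$ with $\sum_{j<k}\hel^2(\pi_j^\sharp,M_k,M^\star)\le1$ for all $k$ satisfies $\sum_k\cD(\pi_k,M_k,M^\star)\le\sqrt{Gn}$. Then $\omega(\gamma)\le\sqrt{8G}\,\gamma$.
\end{proposition}

The modulus can be small when the rank is exponential. Let the first $H-1$ actions select a leaf $x$ of a binary tree, and let the last state show whether $x\ge\theta$. The misfit matrix has a triangular submatrix of size $2^{\Omega(H)}$. However, the error regions are intervals which are nested on each side of $\theta^\star$, so $\omega(\gamma)\le2(H+1)\gamma^2$.

\subsection{Deployment Complexity}

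We begin with a lemma which only concerns policies. Given a policy $p$ and a collection of other policies, it splits the trajectories into two sets. On the first set, one new policy improves on $p$ by a factor $K$. On the second, the collection can be imitated by policies whose mixture is covered by $p$.

\begin{lemma}[Switching]\label{lem:switch}
Let $K\ge1$, let $p$ be a policy, and let $\nu$ be a probability vector on finitely many policies $\pi_j$. There are a set of trajectories $\mathcal G$, a policy $p'$ and policies $\tilde\pi_j$ such that:
\begin{enumerate}
\item $p'(\tau)\ge Kp(\tau)$ for all $\tau\notin\mathcal G$;
\item $\tilde\pi_j(\tau)\ge\pi_j(\tau)$ for all $\tau\in\mathcal G$ and all $j$;
\item $\sum_j\nu_j\tilde\pi_j(\tau)\le K(H+1)\,p(\tau)$ for all $\tau$.
\end{enumerate}
\end{lemma}

It is important that the $\tilde\pi_j$ are actual policies. A rank assumption says nothing about errors restricted to a set of trajectories, but it does apply to the $\tilde\pi_j$. This is the step which requires the assumption to hold over all policies.

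The next lemma combines this split with the minimax theorem. Once the models fit the data from $p$, the level can be raised at a small additive cost.

\begin{lemma}[Raising the Level]\label{lem:level}
Let $\cV\subseteq\cM$ be nonempty, and suppose that $\hel(p^\sharp,M,M^\star)\le r$ for all $M\in\cV$. Then for all $K\ge1$ and $\lambda>0$,
\[
\min_{p'}\Phi_{K\lambda}(p',\cV)\le\Phi_\lambda(p,\cV)+2\,\omega\big(r\sqrt{K(H+1)}\big).
\]
\end{lemma}

Applying this once per deployment gives the main upper bound.

\begin{theorem}\label{thm:main}
For every $R\ge1$, Algorithm~\ref{alg:main} uses $R$ deployments and at most $R\cdot m(\gamma,\delta/R)$ episodes. With probability at least $1-\delta$, it returns $\tilde M$ such that
\[
\sup_\pi\cD(\pi,\tilde M,M^\star)\le4R\,\omega\big(2\gamma\sqrt{K(H+1)}\big),\qquad\text{where }K\le2A^{H/R}.
\]
\end{theorem}

\begin{corollary}\label{cor:rank}
Let $\cM$ be finite and satisfy the hypothesis of Proposition~\ref{prop:rank}, and let $\epsilon,\delta\in(0,1/2]$. With a suitable $\gamma$, Algorithm~\ref{alg:main} achieves $\sup_\pi\cD(\pi,\tilde M,M^\star)\le\epsilon$ with probability at least $1-\delta$, using $R$ deployments and
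\[
O\Big(A^{H/R}\cdot\frac{\kappa^2R^3H^4A^2\,d}{\epsilon^2}\log\frac{R|\cM|}{\delta}\Big)
\]
episodes. For $R=H$ this is polynomial in all parameters and linear in $d$.
\end{corollary}

We have not optimized the powers of $H$ and $A$ in the second factor.

\subsection{Removing the Structural Assumption}

We next show that the hypotheses of Theorem~\ref{thm:main} are equivalent to a statement about learning with unlimited adaptivity. The statement is that a long enough list of policies can be learned without trying most of them.

\begin{definition}[List Size]
$N(\epsilon)$ is the least $N$ with the following property. For every list of policies $\pi_1,\dots,\pi_N$, with repetitions allowed, there is an algorithm which runs at most $N/8$ episodes, chosen adaptively among the $\pi_j^{(k)}$, and outputs $\widehat P_1,\dots,\widehat P_N$. For every $M^\star\in\cM$, with probability at least $3/4$, these satisfy $\TV(\widehat P_j,P^{\pi_j}_{M^\star})\le\epsilon$ for all $j$.
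\end{definition}

\begin{theorem}\label{thm:free}
Let $\cM$ be any class of models.
\begin{enumerate}
\item We have $m(\gamma,\delta)\le(H+1)N(\gamma^2/3)\lceil\ln(1/\delta)\rceil$. For every $M^\star\in\cM$,
\[
\omega(\gamma)\le3\epsilon\qquad\text{whenever}\qquad\gamma\le N(\epsilon)^{-2}\sqrt{\epsilon/(2H+2)} .
\]
\item Conversely, suppose that $\omega(2\gamma)\le\epsilon/4$ for every $M^\star\in\cM$. Then $N(\epsilon)\le N$ for every $N$ such that $\ell\cdot m(\gamma,1/(4\ell))\le N/8$, where $\ell=\lfloor\log_2N\rfloor+1$.
\item Suppose that $N(\epsilon)\le(B/\epsilon)^c$ for all $\epsilon\in(0,1)$, where $B,c\ge1$. Then Algorithm~\ref{alg:main} achieves $\sup_\pi\cD(\pi,\tilde M,M^\star)\le\epsilon$ with probability at least $1-\delta$, using $H$ deployments and $(BHA/\epsilon)^{O(c^2)}\log(2/\delta)$ episodes.
\end{enumerate}
\end{theorem}

In particular, if a class is polynomially learnable under every restriction on the available policies, then it is polynomially learnable in $H$ deployments. Neither $\log|\cM|$ nor a covering number appears in this statement.

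\section{Lower Bounds}

In this section the agent only has to return a good policy for a known reward, which is paid at the last state. It may deploy arbitrary policies. An \emph{$(R,T)$-algorithm} uses at most $R$ deployments and $T$ episodes.

\subsection{Dependence on the Horizon}

The factor $A^{H/R}$ in Corollary~\ref{cor:rank} is already necessary for a combination lock. Bounds of this kind are known \cite{huang,barnea}, and we include a short proof for our protocol.

\begin{proposition}\label{prop:lock}
Let $w=\lfloor(H-2)/R\rfloor\ge1$. There is a class of $A^H$ MDPs with two states per layer and optimal value $1$, such that every $(R,T)$-algorithm returns a policy of expected value at most $1/4+TA^{-w}$ on some member.
\end{proposition}

\subsection{Misfit Rank over a Policy Class}

The analysis in \cite{henaff} only requires low misfit rank over a class $\Pi$ which contains an optimal policy of each model. Under this weaker assumption, Corollary~\ref{cor:rank} fails for every algorithm.

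\begin{theorem}\label{thm:misfitlb}
For all $d,L\ge1$, there are a class of $2^d$ MDPs with two actions, horizon $L+1$ and optimal value $v^\star=1/(d+1)$, and a class $\Pi$ of $2^d$ policies containing an optimal policy of each, such that:
\begin{enumerate}
\item whichever model is true, the misfit rank over $\Pi$ is at most $d$;
\item for every integer $1\le w\le L$ with $(R+1)w\le d$, every $(R,T)$-algorithm returns a policy of expected value at most $(T+1)2^{(1-w)/2}\,v^\star$ on some member.
\end{enumerate}
\end{theorem}

Taking $L=\lceil\log^2d\rceil$, an algorithm which attains $v^\star/2$ with $\mathrm{poly}(d)$ episodes needs $\Omega(d/\log d)$ deployments, although $H=O(\log^2d)$.

In the construction, each episode asks whether a secret string begins with a given prefix. The prefixes used by a single policy in $\Pi$ partition the set of strings. As a result, the contributions which would make the rank large add up to a constant.

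\subsection{Bellman Rank and Witness Rank}

For each model $M$, fix an optimal policy $\pi_M$ and let $V_M$ be its optimal value function, which equals the reward at the last state. The average Bellman error \cite{olive} is
\[
\mathcal E_h(M',M)=\E\big[V_M(s_{h-1})-V_M(s_h)\big],
\]
where $s_{h-1}$ is reached by $\pi_{M'}$ in $M^\star$, the next action is chosen by $\pi_M$, and $s_h$ is drawn from $M^\star$. The Bellman rank is $\max_h\operatorname{rank}(\mathcal E_h)$. It bounds the witness rank, which is a minimum over a set of matrices containing $\mathcal E_h$ \cite{sun}. Both ranks depend on how ties between optimal actions are broken, and our construction specifies this choice.

\begin{theorem}\label{thm:bellmanlb}
Let $d,J,L\ge2$, $b=\lceil\log_2(dJ+1)\rceil$ and $H=J+(b+3)(b+L)$. There are a class of $2^{dJL}$ deterministic MDPs with two actions, horizon $H$ and optimal value $1$, and a choice of optimal policies, such that:
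\begin{enumerate}
\item whichever model is true, the Bellman rank is at most $d$;
\item if $R\le dJ-2$, every $(R,T)$-algorithm returns a policy of expected value at most $(T+1)(b+3)2^{-L}$ on some member.
\end{enumerate}
\end{theorem}

Taking $L=\lceil\log^2d\rceil$ and $J=\lceil\log^4d\rceil$, polynomial-sample algorithms need $(1-o(1))\,dH$ deployments. The number of iterations in \cite{olive,sun} is therefore optimal up to a logarithmic factor. The true model in this class can be identified exactly from $dJ$ adaptive episodes. This shows that the hypothesis of Theorem~\ref{thm:free} cannot be weakened to learnability with unrestricted policies.

\section{Related Work}

The algorithm builds on DREEM \cite{henaff}, from which we take the version space, the disagreement objective and the misfit matrix. DREEM adapts the volumetric argument of \cite{olive,sun}, which measures progress in the $d$-dimensional space of the factorization. We measure it by the probability of action sequences, whose range depends only on $A$ and $H$.

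Deployment complexity was formalized in \cite{huang}. For linear MDPs, that work proves an $\Omega(dH)$ lower bound when each deployment is a single deterministic policy. It also shows that randomized policies reduce the number to about $H$ under a reachability condition; see also \cite{qiao}. Theorems~\ref{thm:misfitlb} and~\ref{thm:bellmanlb} hold for arbitrary lists of randomized policies. Tabular MDPs can be learned in a number of batches or oracle calls independent of the number of states \cite{zhangbatch,barnea,hu}, and there are layer-by-layer algorithms for block and low rank MDPs under reachability conditions \cite{pcid,flambe}. For general function approximation, the bounds on deployments or policy switches that we know of grow at least linearly with the dimension parameter \cite{xiong,zhao}.

Disagreement-based active learning goes back to \cite{cal}, and is governed by the disagreement coefficient \cite{hanneke} and the star number \cite{hannekeyang}. Scale-sensitive versions for contextual bandits and block MDPs appear in \cite{fosterdis}. The first two parts of Theorem~\ref{thm:free} adapt the relation between these two quantities to policies. The second part uses repeated halving, which also appears in matrix approximation \cite{cohen}. Halving needs a number of rounds logarithmic in the number of policies, and this logarithm grows with the size of the state space. Lemmas~\ref{lem:switch} and~\ref{lem:level} remove that dependence.

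The proof of Proposition~\ref{prop:rank} is a standard decoupling argument \cite{feelgood,mops}. Minimax coverage objectives appear in \cite{codex}, where they are defined through state occupancies rather than action probabilities. The decision-estimation framework \cite{dec,chenmeibai} covers arbitrary classes and includes model estimation for all policies. Its algorithms update an online estimator after every episode, whereas Algorithm~\ref{alg:main} calls a batch estimator $R$ times. Our lower bounds use pointer chasing, a standard source of round lower bounds \cite{nw}. The new step is to realize it with error matrices of exactly low rank.

\section{Conclusion}

This work separates two kinds of structural assumption which lead to the same sequential guarantees. Low misfit rank over all policies, and more generally learnability of every list of policies, allows exploration in $H$ deployments. Low rank over a restricted policy class can force a number of deployments nearly linear in the rank.

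Three questions remain. Our lower bound for misfit rank over a policy class is smaller than the bound for DREEM by about a factor $H$. We do not know the deployment complexity when the Bellman rank is low over all roll-in policies, since our argument uses the nonnegativity of the errors. Finally, it would be interesting to know when the uncovered disagreement can be minimized efficiently, for example with an ensemble of neural networks.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

The sequence forms are exactly the functions $\pi$ from prefixes to $[0,1]$ which equal $1$ on the empty prefix and satisfy $\sum_a\pi(\tau_h,s,a)=\pi(\tau_h)$ for all $\tau_h$ with $h<H$ and all $s$. The action probabilities are the ratios of consecutive values, and we take them to be uniform where the denominator vanishes. The policies therefore form a convex set which is compact in the product topology.

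We write $\pi(\tau\mid\tau_h)$ for the product of the action probabilities after $\tau_h$, so that $\pi(\tau)=\pi(\tau_h)\,\pi(\tau\mid\tau_h)$.

If $\pi(\tau)\le Cp(\tau)$ for all $\tau$, then the same holds for all prefixes, as can be seen by fixing the later states and summing over the later actions. Since $\pi^{(k)}(\tau)=\pi(\tau_k)A^{k-H}$, we get
\begin{equation}\label{eq:dom}
\pi\le Cp\quad\Longrightarrow\quad\hel^2(\pi^\sharp,M,M')\le C\,\hel^2(p^\sharp,M,M').
\end{equation}
By linearity, for every $k$,
\begin{equation}\label{eq:comp}
\hel^2(\pi^{(k)},M,M')\le(H+1)\,\hel^2(\pi^\sharp,M,M').
\end{equation}

We use the minimax theorem in the following form \cite{fan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $(F_j)$ be any family of continuous convex functions on $X$. Then
\begin{equation}\label{eq:minimax}
\min_{x\in X}\sup_jF_j(x)=\sup_\nu\min_{x\in X}\sum_j\nu_jF_j(x),
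\end{equation}
where $\nu$ ranges over finitely supported probability vectors.

\subsection{Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $\bar\pi=\sum_j\nu_j\pi_j$. Call a prefix $\tau_h$ \emph{heavy} if $\bar\pi(\tau_h)>Kp(\tau_h)$. The empty prefix is not heavy. Let $\mathcal G$ be the set of trajectories with no heavy prefix.

The policy $p'$ follows $\bar\pi$ up to and including the first action which makes the prefix heavy, and follows $p$ afterwards. If $\tau\notin\mathcal G$ and $\tau_h$ is its first heavy prefix, then
\[
p'(\tau)=\bar\pi(\tau_h)\,p(\tau\mid\tau_h)\ge Kp(\tau_h)\,p(\tau\mid\tau_h)=Kp(\tau).
\]
This is the first claim.

The policy $\tilde\pi_j$ switches one step earlier. At each step it draws a proposed action from $\pi_j$, and plays it if the resulting prefix is not heavy. Otherwise it discards the proposal, and uses $p$ for this action and all later ones. Let $\alpha_j(\tau_h,s_h)\in[0,1]$ be the probability that the proposal at $(\tau_h,s_h)$ is discarded. Splitting according to the time of the switch,
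\[
\tilde\pi_j(\tau)=\one[\tau\in\mathcal G]\,\pi_j(\tau)+\sum_{h=0}^{H-1}\one[\tau_0,\dots,\tau_h\text{ are not heavy}]\ \pi_j(\tau_h)\,\alpha_j(\tau_h,s_h)\,p(\tau\mid\tau_h).
\]
The first term gives the second claim.

For the third claim, bound $\alpha_j$ by $1$ and average over $j$. Whenever an indicator equals $1$, the corresponding prefix satisfies $\bar\pi(\tau_h)\le Kp(\tau_h)$. Each of the $H+1$ averaged terms is therefore at most $Kp(\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Index the triples $(\pi_j,M_j,M_j')$ with $M_j,M_j'\in\cV$ by $j$, and set
\[
w_j(\tau)=\tfrac12\pi_j(\tau)|M_j(\tau)-M_j'(\tau)|,\qquad
F_j(q)=\sum_\tau w_j(\tau)\Big(1-\frac{q(\tau)}{K\lambda}\Big)_+ .
\]
Since $\sum_\tau w_j(\tau)\le1$, the series converges uniformly in $q$, so $F_j$ is continuous and convex on the set of policies. We have $\Phi_{K\lambda}(q,\cV)=\sup_jF_j(q)$. This function is lower semicontinuous, which also shows that the minima in Algorithm~\ref{alg:main} are attained.

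By \eqref{eq:minimax}, it is enough to bound $\sum_j\nu_jF_j(p')$ for each finitely supported $\nu$, with a policy $p'$ which may depend on $\nu$. Take $\mathcal G$, $p'$ and $\tilde\pi_j$ from Lemma~\ref{lem:switch}.

Outside $\mathcal G$ we have $p'(\tau)/(K\lambda)\ge p(\tau)/\lambda$. These trajectories therefore contribute at most
\[
\sum_j\nu_j\sum_\tau w_j(\tau)\Big(1-\frac{p(\tau)}\lambda\Big)_+\le\Phi_\lambda(p,\cV).
\]
On $\mathcal G$ we bound the last factor of $F_j$ by $1$ and use $\pi_j\le\tilde\pi_j$. These trajectories contribute at most
\[
\sum_j\nu_j\cD(\tilde\pi_j,M_j,M_j')\le\sum_j\nu_j\cD(\tilde\pi_j,M_j,M^\star)+\sum_j\nu_j\cD(\tilde\pi_j,M_j',M^\star).
\]
Let $\tilde\pi=\sum_j\nu_j\tilde\pi_j$. By the third claim of Lemma~\ref{lem:switch} and \eqref{eq:dom}, every $M\in\cV$ satisfies $\hel(\tilde\pi^\sharp,M,M^\star)\le r\sqrt{K(H+1)}$. By the definition of the modulus, each of the last two sums is at most $\omega(r\sqrt{K(H+1)})$.
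\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the earlier rounds, each estimate fails with probability at most $\delta/R$. We work on the event that none fails. Then $M^\star$ is never eliminated. By the triangle inequality, every $M\in\cM_{t+1}$ satisfies $\hel(p_t^\sharp,M,M^\star)\le2\gamma$.

Let $e_t=\min_p\Phi_{\lambda_t}(p,\cM_t)$ and $\bar\omega=\omega(2\gamma\sqrt{K(H+1)})$. The uniform policy has $p(\tau)=\lambda_0$ for every $\tau$, so $e_0=0$. Lemma~\ref{lem:level} and the inclusion $\cM_{t+1}\subseteq\cM_t$ give
\[
e_{t+1}\le\Phi_{\lambda_t}(p_t,\cM_{t+1})+2\bar\omega\le e_t+2\bar\omega .
\]
Hence $e_R\le2R\bar\omega$.

Since $\lambda_R=2$ and $p(\tau)\le1$, the factor $(1-p(\tau)/\lambda_R)_+$ is at least $1/2$ for every $p$ and $\tau$. Therefore $\cD(\pi,M,M')\le2e_R\le4R\bar\omega$ for all $\pi$ and all $M,M'\in\cM_R$. Both $\tilde M$ and $M^\star$ belong to $\cM_R$.
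\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By Proposition~\ref{prop:rank}, the bound in Theorem~\ref{thm:main} is at most $23\,\kappa RAH(H+1)\sqrt{dK}\,\gamma$. Choose $\gamma$ to make this equal to $\epsilon$, and apply \eqref{eq:mle} with failure probability $\delta/R$.
\end{proof}

\subsection{Bounds on the Modulus}

In both proofs, we fix $\nu$, $(\pi_j,M_j)$ and $\bar\pi$ as in the definition of $\omega(\gamma)$, with every $\nu_j>0$.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Couple $M$ and $M^\star$ until their first differing transition, and bound each action probability by $A$ times the uniform one. This gives
\begin{equation}\label{eq:sim}
\cD(\pi,M,M^\star)\le A\sum_{h=1}^H\cW(\pi,M,h).
\end{equation}

For the other direction, let $\mu^\star$ and $\mu$ be the laws of $(s_{h-1},a_{h-1})$ under $\pi^{(h-1)}$ in $M^\star$ and in $M$. Write $\mu\otimes P$ for the joint law with the next state. Then
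\begin{align*}
\cW(\pi,M,h)&=\TV(\mu^\star\otimes P_M,\ \mu^\star\otimes P_{M^\star})\\
&\le\TV(\mu^\star,\mu)+\TV(\mu\otimes P_M,\ \mu^\star\otimes P_{M^\star})\le2\,\cD(\pi^{(h-1)},M,M^\star).
\end{align*}
Using $\cD^2\le2\hel^2$, linearity and \eqref{eq:comp}, we obtain for every $i$
\[
\sum_j\nu_jB_h(\pi_j,M_i)^2\le8\kappa^2\,\hel^2(\bar\pi^{(h-1)},M_i,M^\star)\le8\kappa^2(H+1)\gamma^2 .
\]

The functions $j\mapsto B_h(\pi_j,M_i)$ span a subspace of $L^2(\nu)$ of dimension at most $d$. Let $(u_l)$ be an orthonormal basis of it. By Cauchy--Schwarz, every $f$ in the subspace satisfies $|f(j)|\le\|f\|_{L^2(\nu)}(\sum_lu_l(j)^2)^{1/2}$. Hence
\[
\sum_j\nu_jB_h(\pi_j,M_j)\le\kappa\gamma\sqrt{8(H+1)}\ \sum_j\nu_j\Big(\sum_lu_l(j)^2\Big)^{1/2}\le\kappa\gamma\sqrt{8d(H+1)} .
\]
Combining this with \eqref{eq:sim} and $\cW\le B_h$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eluder}]
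Draw $n$ pairs $(\pi_k',M_k')$ independently from $\nu$. Given the $k$-th pair, the sum $\sum_{j<k}\hel^2((\pi_j')^\sharp,M_k',M^\star)$ has mean at most $(n-1)\gamma^2\le1/2$. It is therefore at most $1$ with conditional probability at least $1/2$.

Whenever the sum exceeds $1$, replace $M_k'$ by $M^\star$. The resulting sequence satisfies the hypothesis. Taking expectations,
\[
\frac n2\sum_j\nu_j\cD(\pi_j,M_j,M^\star)\le\sqrt{Gn}.
\]
Thus $\omega(\gamma)\le2\sqrt{G/n}\le\sqrt{8G}\,\gamma$.
\end{proof}

\subsection{Removing the Structural Assumption}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Part 1, estimation cost.} Let $N=N(\gamma^2/3)$, and consider the list made of $N$ copies of $q$. Its algorithm can be simulated from one deployment which runs each of $q^{(0)},\dots,q^{(H)}$ for $\lfloor N/8\rfloor$ episodes.

Run $8\lceil\ln(1/\delta)\rceil$ independent copies within the same deployment. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the outputs are within $\gamma^2/3$ of $P^q_{M^\star}$ in total variation. Return an output which is within $2\gamma^2/3$ of more than half of the outputs. On this event such an output exists, and its total variation error is at most $\gamma^2$. Its Hellinger error is therefore at most $\gamma$.

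\emph{Part 1, modulus.} Let $N=N(\epsilon)$ and suppose that $\omega(\gamma)>3\epsilon$. Take $\nu$ as in the definition of the modulus, with value greater than $3\epsilon$. The pairs with $\cD(\pi,M,M^\star)>2\epsilon$ have total weight greater than $\epsilon$.

Draw $N$ pairs $(\pi_i,M_i)$ independently from $\nu$ conditioned on this event. For $i\ne j$, the mean of $\hel^2(\pi_j^\sharp,M_i,M^\star)$ is at most $\gamma^2/\epsilon$. Fix an outcome for which the sum of these terms over all $i\ne j$ is at most $N^2\gamma^2/\epsilon$. By \eqref{eq:comp} and the assumption on $\gamma$, for all $i\ne j$ and all $k$,
\[
\cD(\pi_j^{(k)},M_i,M^\star)\le N\gamma\sqrt{2(H+1)/\epsilon}\le1/N .
\]

Consider the algorithm for the list $\pi_1,\dots,\pi_N$. It runs at most $N/8$ episodes, so under $M^\star$ some index $i$ is used with probability at most $1/8$. Couple its runs under $M^\star$ and $M_i$, one episode at a time. They agree until index $i$ is used or two trajectories differ. They therefore disagree with probability at most $1/8+(N/8)/N=1/4$.

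On the other hand, $\cD(\pi_i,M_i,M^\star)>2\epsilon$. The event $\TV(\widehat P_i,P^{\pi_i}_{M^\star})\le\epsilon$ therefore has probability at least $3/4$ under $M^\star$ and at most $1/4$ under $M_i$. This is a contradiction.

\emph{Part 2.} Given a list, maintain the set $U$ of indices which have no prediction yet. Let $\bar\pi$ be the uniform mixture over $U$. Estimate the law of $q=\bar\pi^\sharp$ to accuracy $\gamma$, with failure probability $1/(4\ell)$. This is allowed because each $q^{(k)}$ is a mixture of policies of the form $\pi_j^{(k')}$.

Let $\cV$ be the set of models within $\gamma$ of the estimate, and let $\Delta_j=\sup_{M,M'\in\cV}\cD(\pi_j,M,M')$. For each $j\in U$ with $\Delta_j\le\epsilon$, output the prediction of any model in $\cV$ and remove $j$ from $U$.

If the estimate is accurate, then $M^\star\in\cV$, so these predictions have error at most $\epsilon$. Moreover, every $M\in\cV$ satisfies $\hel(q,M,M^\star)\le2\gamma$, so the average of $\Delta_j$ over $U$ is at most $2\omega(2\gamma)\le\epsilon/2$. At least half of $U$ is therefore removed. With probability at least $3/4$, all of the first $\ell$ estimates are accurate, and then $U$ is empty after $\ell$ repetitions.

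\emph{Part 3.} Take $R=H$, so that $K\le2A$. Set $\epsilon'=\epsilon/(12H)$ and
\[
\gamma=\frac{N(\epsilon')^{-2}\sqrt{\epsilon'/(2H+2)}}{2\sqrt{2A(H+1)}} .
\]
By Part 1 and Theorem~\ref{thm:main}, the error is at most $12H\epsilon'=\epsilon$. The number of episodes is at most $H(H+1)N(\gamma^2/3)\lceil\ln(H/\delta)\rceil$, and $1/\gamma\le(BHA/\epsilon)^{O(c)}$.
\end{proof}

\subsection{Lower Bounds}

The three proofs share one argument. The true model is indexed by a uniformly random secret $f$. We run the algorithm against a \emph{surrogate} environment, which replaces certain answers in deployment $t$ by negative ones. The surrogate data then depend only on an initial part of $f$. With the same secret and random choices, the real and surrogate runs coincide until the surrogate suppresses an answer which is actually positive. It is enough to bound the probability of this event in the surrogate run. A bound on the value averaged over $f$ holds for some fixed $f$.

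\begin{proof}[Proof of Proposition~\ref{prop:lock}]
The secret is a sequence of $H$ actions. The state shows whether all actions so far match it, and the reward is $1$ if all $H$ match.

In deployment $t$, the surrogate reports a mismatch from the $(tw)$-th action on. Its data through deployment $t$ depend only on the first $tw$ secret actions, so the policies of deployment $t$ depend only on the first $(t-1)w$. The actions which such a policy takes while it keeps seeing matches can be drawn in advance. They match the first $tw$ secret actions with probability at most $A^{-w}$. The two runs therefore differ with probability at most $TA^{-w}$.

Since $Rw\le H-2$, the output of the surrogate run is independent of the last two secret actions. Its expected value is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:misfitlb}]
\emph{Construction.} The secret is $f\in\{0,1\}^d$, and $f_{\le l}$ denotes its prefix of length $l$. The initial state is a pair $(i,\phi)$. Here $i$ is uniform in $\{1,\dots,d+1\}$, and $\phi$ is an independent uniformly random function from binary strings of length at most $d$ to $\{0,1\}^L$. Let $l_i=\min(i,d)$.

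The first $L$ actions spell a word $y$, which is recorded in the state. The last transition ignores the action and appends the answer $\one[y=\phi(f_{\le l_i})]$. The reward is $1$ if $i=d+1$ and the answer is $1$.

For $g\in\{0,1\}^d$, define
\[
v_i(g)=(g_1,\dots,g_{i-1},1-g_i)\quad\text{for }i\le d,\qquad v_{d+1}(g)=g .
\]
The policy $\pi_g$ spells $y=\phi(v_i(g))$. It is optimal when the secret is $g$. Let $\Pi$ be the set of these policies. Note that every string in $\{0,1\}^d$ has exactly one of $v_1(g),\dots,v_{d+1}(g)$ as a prefix.

\emph{Rank.} All misfits vanish except at the last step. Let $f^\star$ be the true secret, let $f\ne f^\star$, and let $c\in\{0,\dots,d-1\}$ be the length of their longest common prefix. Put $\rho=2^{-L}$. Under $\pi_g$ and given $i$, the two models give different answers with probability
\[
\begin{cases}
0&\text{if }l_i\le c,\\
1-\rho&\text{if }l_i>c\text{ and }v_i(g)\text{ is a prefix of }f\text{ or of }f^\star,\\
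2\rho(1-\rho)&\text{otherwise.}
\end{cases}
\]

We count the indices of the second kind. If $g_{\le c}\ne f^\star_{\le c}$, then $f$ and $f^\star$ begin with the same $v_i(g)$, whose length is at most $c$. The count is then $0$. If $g_{\le c}=f^\star_{\le c}$, then each of them begins with some $v_i(g)$ of length greater than $c$. These two indices are distinct because $f_{c+1}\ne f^\star_{c+1}$, so the count is $2$.

The column of $f$ in the misfit matrix therefore depends only on $c$. The column of $f^\star$ is zero. The matrix has at most $d$ distinct nonzero columns, so its rank is at most $d$.

\emph{Deployments.} We evaluate the returned policy in an extra deployment $R+1$, consisting of one episode with $i=d+1$. Its expected value is $v^\star$ times the probability that this episode has answer $1$.

In deployment $t$, the surrogate answers $0$ whenever $l_i\ge tw$. This includes the evaluation episode, because $(R+1)w\le d$. The surrogate data through deployment $t$ depend on the secret only through $f_{\le tw}$.

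Consider an episode of deployment $t$ with $l_i\ge tw$. Condition on $f_{\le(t-1)w}$, $i$, $\phi$ and $y$. The string $f_{\le l_i}$ is then uniform on a set $Z$ of at least $2^w$ strings, and $Z$ does not depend on $\phi$. Let $\beta_z$ be the fraction of $Z$ which $\phi$ maps to $z$. The true answer is $1$ with probability $\beta_y\le(\sum_z\beta_z^2)^{1/2}$. Since $\phi$ is uniform,
\[
\E\sum_z\beta_z^2\le\frac1{|Z|}+2^{-L}\le2^{1-w}.
\]
By Jensen's inequality, the suppressed answer is positive with probability at most $2^{(1-w)/2}$. A union bound over the $T+1$ episodes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bellmanlb}]
\emph{Construction.} Let $n=dJ$. The secret is a sequence of words $f_1,\dots,f_n\in\{0,1\}^L$, and we set $f_0=0^L$. A state is a record of the episode so far. The rules below define the model $M_f$ on all records, including those which it would not produce itself. After $b-2$ idle steps, an episode has four phases.
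\begin{enumerate}
\item \emph{Tests.} The agent spells $b+1$ pairs $(i,x)$, using $b+L$ actions for each. With the last action of each pair, it is told whether $i\le n$ and $x=f_i$.
\item \emph{Request.} The agent spells one more pair $(i,x)$.
\item \emph{Wait.} For $J$ steps the actions are ignored. If the request has $i<n$ and $x=f_i$, the word $f_{i+1}$ is displayed at waiting step $\lceil(i+1)/d\rceil$. Otherwise nothing is displayed.
\item \emph{Claim.} The agent spells $L+1$ bits. One last transition, which ignores the action, sets the reward. The reward is $1$ if the claim is $(1,f_n)$ and the record does not \emph{conflict} with $f$, and $0$ otherwise.
\end{enumerate}
A record conflicts with $f$ if it shows a displayed word different from $f_{i+1}$, where $i$ is the index of its request. The total number of steps is $J+(b+3)(b+L)=H$.

At a nonterminal record, the optimal value $V_f$ of $M_f$ is $0$ if the record conflicts with $f$ or if the claim spelled so far is not a prefix of $(1,f_n)$. Otherwise it is $1$. In particular, every action before the claim is optimal.

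We choose the optimal policy $\pi_g$ of $M_g$ as follows. It first tests $(n,g_n)$.
\begin{itemize}
\item If the answer is positive, it requests $(0,0^L)$.
\item If the answer is negative, it runs a binary search between the indices $0$ and $n$, testing pairs $(i,g_i)$. It keeps a lower index at which $g$ is right and an upper index at which $g$ is wrong. After at most $b$ further tests these are adjacent, say $i$ and $i+1$, and it requests $(i,g_i)$.
\end{itemize}
Unused tests and ignored actions are filled with zeros. In the claim phase, $\pi_g$ continues to spell $(1,g_n)$ at records with $V_g=1$, and plays $0$ at all other records.

\emph{Rank.} Let $f^\star$ be the true secret. Under it, each $\pi_g$ makes a valid request, with some index $i(g)<n$, and $f^\star_{i(g)+1}$ is displayed.

Before the waiting phase, $V_f=1$ at every record, so all Bellman errors vanish. They also vanish while the claim is being spelled, because these transitions are the same in all models and $\pi_f$ is optimal for $M_f$.

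At waiting step $j$, the error of $M_f$ under the roll-in $\pi_g$ is
\[
\one\big[\lceil(i(g)+1)/d\rceil=j\big]\cdot\one\big[f_{i(g)+1}\ne f^\star_{i(g)+1}\big].
\]
The row of $g$ depends only on $i(g)$, and only $d$ values of $i(g)$ can give a nonzero row. The rank at this step is at most $d$.

It remains to consider the last transition. If the first test of $\pi_g$ was negative, the displayed word conflicts with $g$, so the claim begins with $0$. Whenever the claim begins with $0$, both $V_f$ and the reward vanish, and the row is zero. In every other case the first test was positive, the displayed word is $f^\star_1$, and the claim is $(1,f^\star_n)$. The error is then $\one[f_1=f^\star_1,\ f_n=f^\star_n]-1$, which does not depend on $g$. The rank at this step is at most $1$.

\emph{Deployments.} We evaluate the returned policy in an extra deployment $R+1\le n-1$ with one episode. In deployment $t$, the surrogate treats every test and request with index at least $t$ as wrong, and always pays reward $0$. It can only display words among $f_1,\dots,f_t$. By induction, its data through deployment $t$ depend only on those words.

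Within an episode of deployment $t$, the tests and the request come before the display, so they depend only on $f_1,\dots,f_{t-1}$. Each of them is therefore a correct guess of a word with index at least $t$ with probability at most $2^{-L}$. The claim depends only on $f_1,\dots,f_t$, and $t<n$, so it equals $(1,f_n)$ with probability at most $2^{-L}$.

There are $b+3$ such guesses per episode. The real run differs from the surrogate run, in which the reward is $0$, with probability at most $(T+1)(b+3)2^{-L}$.
\end{proof}

\end{document}
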